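# A Short Proof of the Oracle Inequality for Multivariate Varying-coefficient Models via Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Zhou, He, and Wong (2024) estimate a multivariate varying-coefficient model by least squares with a group Lasso penalty and a constraint on the Tucker ranks. Their main theorem is an oracle inequality for the prediction error. We give a short proof of it. Once the row space of the estimation error is fixed, the noise term is that of an ordinary group Lasso. Gaussian concentration and a single net make the resulting bound uniform over row spaces without inflating the penalty. The proof needs no optimality conditions, no bound on the number of selected predictors, no union over supports, and no chaining. It also yields a stronger inequality, with leading constant one, a smaller admissible penalty, and a smaller failure probability.

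*Key words and phrases:* Gaussian concentration; group Lasso; oracle inequality; polynomial splines; Tucker low rank.

## 1. Introduction

In a varying-coefficient model (Hastie and Tibshirani, 1993), the effect of each predictor is a function of an exposure variable. With $p$ predictors and $q$ responses there are $pq$ such functions, so further structure is needed. Lian and Ma (2013) reduced the rank among the responses, and He et al. (2018) expanded the coefficients in a few principal functions. Zhang et al. (2024) combined these reductions with a third, among the predictors, through a Tucker decomposition. They added a group Lasso penalty (Yuan and Lin, 2006) and established an oracle inequality for the resulting estimator.

The difficulty in that inequality is that the penalty level does not grow with $q$. The usual analysis of the group Lasso (Bickel et al., 2009; Lounici et al., 2011) requires the penalty to dominate the correlation of the noise with each group of columns. Here that correlation grows like $\sqrt q$, so the nonconvex rank constraint has to be exploited.

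Two ways of doing so are known for linear reduced-rank regression. Bunea et al. (2012, Theorem 3) bound the largest singular value of the projected noise uniformly over all supports, and control the support of the estimator through its optimality conditions. She (2017, Theorem 1) obtains a sharper rate by passing through a hard-thresholding penalty to an $\ell_0$ penalty, and then using entropy bounds for sparse low-rank matrices. The theorem of Zhang et al. parallels that of Bunea et al. Its proof is in a separate supplement that we have not consulted, so our comparison of methods refers to these two arguments.

In this work we avoid counting supports altogether. We start from an idea of Bellec and Tsybakov (2017) and Bellec et al. (2018, Theorem 4.1) for convex estimators: by Gaussian concentration, a higher confidence level can be paid for with a multiple of the prediction norm, leaving the penalty unchanged. Our observation is that this also pays for a rank constraint. One raises the confidence level until a union bound over a net of row spaces is possible. The net argument is classical, and the resulting estimate is in the spirit of Chevet's inequality (Vershynin, 2018, Sections 4.4 and 8.7), which we do not use. The rest is the standard Lasso calculation.

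Sections 2 and 3 recall the model and the estimator. Section 4 states the theorem and its strengthening, and Section 5 contains concluding remarks. Complete proofs are in the Supplementary Material at the end of this paper. They import two classical results: Gaussian concentration, stated in (S.1), and spline approximation, stated in (4.4).

## 2. Model

We observe
$$
y_i=F_0(t_i)^\intercal x_i+\epsilon_i,\qquad i=1,\dots,n, \tag{2.1}
$$
where $y_i\in\mathbb R^q$, the design points $x_i\in\mathbb R^p$ and $t_i\in[0,1]$ are fixed, and $p\ge2$. In the tensor notation of Kolda and Bader (2009), the coefficient functions have the form
$$
F_0(t)=H_0\,\bar\times_2\,\beta_0(t),\qquad H_0=T_0\times_1A_0\times_3C_0 .
$$
Here $T_0\in\mathbb R^{R_1\times R_2\times R_3}$, $A_0\in\mathbb R^{p\times R_1}$, $C_0\in\mathbb R^{q\times R_3}$, and $\beta_0$ is a vector of $R_2$ principal functions.

Entrywise, $f_{0,jl}(t)=h_{jl}^\intercal\beta_0(t)$, where the $h_{jl}\in\mathbb R^{R_2}$ are the columns of the mode-2 matricization of $H_0$. Let $\mathcal J_0$ index the nonzero rows of $A_0$, and let $s=|\mathcal J_0|$. Then $h_{jl}=0$ for $j\notin\mathcal J_0$.

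Stacking the observations as rows turns (2.1) into $Y=\Theta+E$, where $\Theta\in\mathbb R^{n\times q}$ is the mean and $E$ is the noise. We write $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms.

## 3. Penalized Least Squares Estimation

Let $b(t)\in\mathbb R^K$ be an orthonormal spline basis. Let $Z=(Z_1,\dots,Z_p)$, where $Z_j\in\mathbb R^{n\times K}$ has rows $x_{ij}b(t_i)^\intercal$. For a matrix $M$ with $pK$ rows, $M_j$ denotes its $j$-th block of $K$ rows, and $\|M\|_{2,1}=\sum_j\|M_j\|_F$.

With a tensor $G\in\mathbb R^{p\times K\times q}$ we associate

- the matrix $W\in\mathbb R^{pK\times q}$ with blocks $W_j=(G_{jkl})_{k,l}$;
- the support $\mathcal J(G)=\{j:W_j\ne0\}$;
- the coefficient functions $F(t)=G\,\bar\times_2\,b(t)$.

Hats carry over, so that $\widehat W$ and $\widehat F$ belong to $\widehat G$. Let $\mathcal G$ be the set of tensors with $\operatorname{rank}_d(G)\le R_d$ for $d=1,2,3$. The estimator of Zhang et al. (2024) is any
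$$
\widehat G\in\arg\min_{G\in\mathcal G}\mathcal L(G),\qquad \mathcal L(G)=\|Y-ZW\|_F^2+\lambda\|W\|_{2,1}. \tag{3.2}
$$

Each $G\in\mathcal G$ has a Tucker decomposition $T\times_1A\times_2B\times_3C$. Thus $W=(A\otimes B)\,T_{(3)}^\intercal C^\intercal$, where $T_{(3)}$ is the core unfolded into an $R_3\times R_1R_2$ matrix. Consequently
$$
\operatorname{rank}(W)\le R:=\min(R_1R_2,R_3). \tag{3.3}
$$
We use no other property of $\mathcal G$.

## 4. Theory

Put $\Sigma=Z^\intercal Z/n$. The design condition and the four assumptions below are those of Zhang et al. (2024).

**Condition $\mathcal M(\mathcal J,\delta_{\mathcal J})$.** *Given $\mathcal J\subset\{1,\dots,p\}$ and $\delta_{\mathcal J}>0$, every $M\in\mathbb R^{pK\times q}$ with $\sum_{j\notin\mathcal J}\|M_j\|_F\le2\sum_{j\in\mathcal J}\|M_j\|_F$ obeys*
$$
\operatorname{tr}(M^\intercal\Sigma M)\ge\delta_{\mathcal J}\sum_{j\in\mathcal J}\|M_j\|_F^2 .
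$$

**Assumption 1.** The matrix $E$ has independent $\mathcal N(0,\sigma^2)$ entries.

**Assumption 2.** There is a constant $S_H$ with $\|h_{jl}\|_2\le S_H$ for all $j,l$.

**Assumption 3.** The splines have order at least $\tau+1/2$. The largest knot spacing is of order $K^{-1}$, and is at most $S_1$ times the smallest.

**Assumption 4.** Each component of $\beta_0$ has an $\iota$-th derivative that is Hölder continuous with exponent $\omega\in(0,1]$, where $\tau=\iota+\omega>1/2$.

Under Assumptions 3 and 4, the classical spline approximation theorem (de Boor, 2001, Chapter XII) provides $B_0\in\mathbb R^{K\times R_2}$ and a constant $S_2$ such that
$$
\sup_{t\in[0,1]}\|\beta_0(t)-B_0^\intercal b(t)\|_\infty\le S_2K^{-\tau}. \tag{4.4}
$$
Let $G_0=H_0\times_2B_0$, with associated matrix $W_0$. As we verify in Section S.3, the approximation error $\rho=\|\Theta-ZW_0\|_F$ satisfies
$$
\rho^2\le S_3\,\frac{nsq}{K^{2\tau}}. \tag{4.5}
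$$
One may take $S_3=R_2S_2^2S_H^2\,\|X_0\|_{\rm op}^2/n$, where $X_0=(x_{ij})_{i\le n,\,j\in\mathcal J_0}$. Zhang et al. state (4.5) with $S_3$ unspecified. Since $\rho$ scales with the predictors, any valid $S_3$ must depend on their scale. Theorem 1 holds for every constant $S_3$ that satisfies (4.5).

Prediction errors relative to the spline approximation and to the truth are measured by
$$
\Delta_G=\|ZW-ZW_0\|_F\qquad\text{and}\qquad\Delta_F=\|ZW-\Theta\|_F .
$$
The following is Theorem 1 of Zhang et al. (2024), with the constants made explicit.

**Theorem 1.** *Let Assumptions 1–4 hold, and set*
$$
\lambda^2=S_4R_3Rn\lambda_{\max}(\Sigma)K\sigma^2(1+\log p) \tag{4.6}
$$
*with any constant $S_4\ge48^2$. With probability at least $1-8\exp(-q/2)/(3K\log p)$,*
$$
\Delta_{\widehat G}^2\le S_5\Delta_G^2+S_6\,qR\sigma^2+S_7\frac{R_3RK|\mathcal J(G)|\lambda_{\max}(\Sigma)\sigma^2\log p}{\delta_{\mathcal J(G)}}+S_8\frac{nsq}{K^{2\tau}} \tag{4.7}
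$$
*for all $G\in\mathcal G$ for which Condition $\mathcal M(\mathcal J(G),\delta_{\mathcal J(G)})$ holds. The constants are $S_5=4$, $S_6=1024$, $S_7=18S_4$, and $S_8=16S_3$.*

Our argument produces a sharper statement, from which Theorem 1 follows in Section S.3. Define
$$
\kappa=\max_{j\le p}\|Z_j\|_{\rm op},\qquad L=KR+\log p .
$$

**Theorem 2.** *Let Assumption 1 hold, and let $\lambda\ge48\sigma\kappa\sqrt L$. With probability at least $1-\exp(-qR/2-L)$,*
$$
\Delta_{\widehat F}\le\Delta_F+16\sigma\sqrt{qR}+\frac{4\lambda}{3}\sqrt{\frac{|\mathcal J(G)|}{n\,\delta_{\mathcal J(G)}}} \tag{4.8}
$$
*for all $G\in\mathcal G$ for which Condition $\mathcal M(\mathcal J(G),\delta_{\mathcal J(G)})$ holds.*

The proof is in Sections S.1 and S.2. At the smallest admissible $\lambda$, Theorem 2 improves (4.7) in two ways. First, $KR+\log p$ replaces $R_3RK\log p$. For linear models, this additive form is due to She (2017). Second, $\kappa^2$ replaces $n\lambda_{\max}(\Sigma)$, which also enters the group Lasso penalty levels of Bunea et al. (2012) and She (2017). This matters in high dimensions: if $Z_j^\intercal Z_j=nI_K$ for all $j$, then $\kappa^2=n$, whereas $n\lambda_{\max}(\Sigma)\ge\|Z\|_F^2/n=pK$.

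## 5. Discussion

The proof handles sparsity and rank separately. Sparsity costs a union bound over $p$ groups, each of dimension at most $2KR$, and this determines $\lambda$. The unknown row space costs a union bound over at most $25^{qR}$ matrices, and this produces the term $qR\sigma^2$. Concentration keeps the second cost out of $\lambda$.

The estimator enters only through (3.3) and the comparison $\mathcal L(\widehat G)\le\mathcal L(G)$. Both inequalities therefore hold for any feasible output of an algorithm whose objective value is at most that of the reference tensor $G$. We do not address whether the block updating algorithm of Zhang et al. (2024) reaches such a value.

## Supplementary Material

### S.1 A Bound for the Noise

We use Gaussian concentration in the following form (Borell, 1975; Ledoux, 2001). If $g$ is a standard Gaussian vector and $\mathcal C$ is a closed set with $\mathbb P(g\in\mathcal C)\ge1/2$, then the Euclidean distance from $g$ to $\mathcal C$ satisfies
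$$
\mathbb P\{\operatorname{dist}(g,\mathcal C)>x\}\le e^{-x^2/2},\qquad x\ge0. \tag{S.1}
$$

**Lemma S.1.** *Under Assumption 1, with probability at least $1-\exp(-qR/2-L)$, every $M\in\mathbb R^{pK\times q}$ of rank at most $2R$ satisfies*
$$
\langle E,ZM\rangle\le8\sigma\sqrt{qR}\,\|ZM\|_F+8\sigma\kappa\sqrt L\,\|M\|_{2,1}.
$$

*Proof.* By scaling, assume $\sigma=1$. Let $r=\min(2R,q)$ and $\mathcal V=\{V\in\mathbb R^{q\times r}:\|V\|_{\rm op}\le1\}$.

*Step 1: a fixed $V\in\mathcal V$.* Consider the closed set
$$
\mathcal C_V=\Big\{D\in\mathbb R^{n\times q}:\max_{j\le p}\|Z_j^\intercal DV\|_F\le4\kappa\sqrt L\Big\}.
$$
The vector $\operatorname{vec}(Z_j^\intercal EV)$ is centered Gaussian, has dimension at most $2KR$, and has covariance $V^\intercal V\otimes Z_j^\intercal Z_j\preceq\kappa^2I$. Its squared norm is therefore stochastically dominated by $\kappa^2\chi^2_{2KR}$. Since $\mathbb E\exp(\chi^2_{2KR}/4)=2^{KR}$, Markov's inequality and a union bound over $j$ give
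$$
\mathbb P(E\notin\mathcal C_V)\le p\,2^{KR}e^{-4L}\le e^{-3L}<1/2 .
$$
Combining this with (S.1), and bounding a minimum by a geometric mean, we get
$$
\mathbb P\big\{\operatorname{dist}(E,\mathcal C_V)>4\sqrt{qR}\big\}\le\min(e^{-3L},e^{-8qR})\le e^{-L-4qR}. \tag{S.2}
$$
Outside the event in (S.2), we can write $E=D+D'$ with $D\in\mathcal C_V$ and $\|D'\|_F\le4\sqrt{qR}$. By Cauchy–Schwarz, every $U\in\mathbb R^{pK\times r}$ then satisfies
$$
\langle EV,ZU\rangle=\langle D'V,ZU\rangle+\sum_{j=1}^p\langle Z_j^\intercal DV,U_j\rangle\le4\sqrt{qR}\,\|ZU\|_F+4\kappa\sqrt L\,\|U\|_{2,1}. \tag{S.3}
$$

*Step 2: all $V\in\mathcal V$.* Let $\mathcal V_0$ be a maximal subset of $\mathcal V$ whose points are more than $1/2$ apart in operator norm. The balls of radius $1/4$ around these points are disjoint and lie in $\frac54\mathcal V$. Comparing volumes gives $|\mathcal V_0|\le5^{qr}\le25^{qR}\le e^{7qR/2}$. By (S.2), with probability at least $1-e^{-qR/2-L}$, the bound (S.3) holds for all $V\in\mathcal V_0$ and all $U$.

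Maximality gives $\mathcal V\subset\mathcal V_0+\frac12\mathcal V$. Every linear functional $\ell$ therefore satisfies $\max_{\mathcal V}\ell\le\max_{\mathcal V_0}\ell+\frac12\max_{\mathcal V}\ell$, that is, $\max_{\mathcal V}\ell\le2\max_{\mathcal V_0}\ell$. Apply this to $\ell(V)=\langle EV,ZU\rangle$. On the same event, the bound (S.3) holds for all $V\in\mathcal V$ and all $U$, with $8$ in place of $4$.

Finally, if $\operatorname{rank}(M)\le2R$, then $M=UV^\intercal$ for some $U\in\mathbb R^{pK\times r}$ and some $V$ with $V^\intercal V=I_r$. For this pair, $\langle E,ZM\rangle=\langle EV,ZU\rangle$, $\|ZM\|_F=\|ZU\|_F$, and $\|M\|_{2,1}=\|U\|_{2,1}$. The lemma follows. ∎

### S.2 Proof of Theorem 2

Work on the event of Lemma S.1, which does not depend on $G$. Write
$$
\mathcal J=\mathcal J(G),\qquad M=\widehat W-W,\qquad u=\sum_{j\in\mathcal J}\|M_j\|_F,\qquad v=\sum_{j\notin\mathcal J}\|M_j\|_F .
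$$
By (3.3), $M$ has rank at most $2R$. Since $W_j=0$ for $j\notin\mathcal J$, we have $\|W\|_{2,1}-\|\widehat W\|_{2,1}\le u-v$. Expand the squares in $\mathcal L(\widehat G)\le\mathcal L(G)$, and apply Lemma S.1 with $16\sigma\kappa\sqrt L\le\lambda/3$:
$$
\Delta_{\widehat F}^2-\Delta_F^2\le2\langle E,ZM\rangle+\lambda(u-v)\le16\sigma\sqrt{qR}\,\|ZM\|_F+\frac{2\lambda}{3}(2u-v).
$$

If $v\le2u$, then Cauchy–Schwarz and Condition $\mathcal M(\mathcal J,\delta_{\mathcal J})$ give
$$
2u-v\le2\Big(|\mathcal J|\sum_{j\in\mathcal J}\|M_j\|_F^2\Big)^{1/2}\le2\sqrt{\frac{|\mathcal J|}{n\delta_{\mathcal J}}}\,\|ZM\|_F .
$$
If $v>2u$, the final bound holds because $2u-v$ is negative. Put $a=16\sigma\sqrt{qR}+\frac{4\lambda}3\sqrt{|\mathcal J|/(n\delta_{\mathcal J})}$. By the triangle inequality,
$$
\Delta_{\widehat F}^2-\Delta_F^2\le a\|ZM\|_F\le a\,(\Delta_{\widehat F}+\Delta_F).
$$
Hence $\Delta_{\widehat F}\le\Delta_F+a$, which is (4.8). ∎

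### S.3 Proof of Theorem 1

We first verify (4.5). The $(i,l)$ entry of $\Theta-ZW_0$ is
$$
\{\beta_0(t_i)-B_0^\intercal b(t_i)\}^\intercal\sum_{j\in\mathcal J_0}x_{ij}h_{jl}.
$$
By Cauchy–Schwarz, (4.4), and Assumption 2,
$$
\rho^2\le\frac{R_2S_2^2}{K^{2\tau}}\sum_{l=1}^q\sum_{i=1}^n\Big\|\sum_{j\in\mathcal J_0}x_{ij}h_{jl}\Big\|_2^2\le\frac{R_2S_2^2}{K^{2\tau}}\,\|X_0\|_{\rm op}^2\,sq\,S_H^2 ,
$$
which is (4.5).

Next, $\kappa^2\le n\lambda_{\max}(\Sigma)$ and $L\le R_3RK(1+\log p)$, so the choice (4.6) is admissible in Theorem 2. The failure probability there is
$$
e^{-qR/2-L}\le\frac{e^{-q/2}}{Kp}\le\frac{8e^{-q/2}}{3K\log p}.
$$

For every tensor, $|\Delta_G-\Delta_F|\le\rho$. Thus (4.8) gives
$$
\Delta_{\widehat G}\le\Delta_G+16\sigma\sqrt{qR}+\frac{4\lambda}3\sqrt{\frac{|\mathcal J(G)|}{n\delta_{\mathcal J(G)}}}+2\rho .
$$
The square of a sum of four terms is at most four times the sum of their squares, so
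$$
\Delta_{\widehat G}^2\le4\Delta_G^2+1024\,qR\sigma^2+\frac{64}{9}\,\frac{\lambda^2|\mathcal J(G)|}{n\delta_{\mathcal J(G)}}+16\rho^2 .
$$
Substituting (4.5) and (4.6), and using $1+\log p\le\frac52\log p$ for $p\ge2$, gives (4.7). ∎
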